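# A Uniform Stop Condition for the Kalman-based Stochastic Gradient Method with Sharp Dependence on Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman-based stochastic gradient method (kSGD) for linear regression in $\mathbb R^n$ stops when the trace of its estimated covariance falls below a tolerance $\eta$. Patel justified this rule by bounding the error of one iterate at a time, for square integrable covariates and tuning parameters in an interval $[\delta^2,\Delta^2]$. We bound all iterates that pass the test simultaneously. For independent, identically distributed covariates with any law, noise of variance at most $\sigma^2$, and any deterministic tuning parameters that are at least $\delta^2$, the largest stochastic error among these iterates has $L^2$ norm at most
$$\Big(\frac1\pi\log n+O(\log\log n)\Big)\frac{\sigma\sqrt\eta}{\delta}.$$
The bound is nonasymptotic and involves no horizon, condition number or covariate moment. The leading constant $1/\pi$ is best possible, even for stopping times under Patel's hypotheses. If the tuning parameters may depend on the covariates and on past responses, and $\kappa=\Delta^2/\delta^2$ is bounded, the optimal factor has order $\log n+(\kappa-1)\sqrt n$.

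**Key words.** Kalman filter, recursive least squares, stop condition, maximal inequality, Rademacher–Menshov inequality

## 1. Introduction

A method that reads a data stream once must decide from its own state when it has read enough. The kSGD method of Patel [13], a form of recursive least squares, keeps a parameter estimate $\beta_k\in\mathbb R^n$ and a matrix $M_k$, and stops when $\operatorname{tr}M_k$ is small. The main theorem of that paper (Theorem 4.3) assumes that the covariates are square integrable and span $\mathbb R^n$, and that the tuning parameters $\gamma_k^2$ lie in $[\delta^2,\Delta^2]$. It concludes that, almost surely, $M_k\to0$ and, for every $\epsilon>0$ and all large $k$,
$$\frac{1-\epsilon}{\Delta^2}M_k\preceq\frac1{\sigma^2}\mathbb E\big[(\beta_k-\beta^*)(\beta_k-\beta^*)^T\,\big|\,X_1,\dots,X_k\big]\preceq\frac{1+\epsilon}{\delta^2}M_k.\tag{1.1}$$

Two difficulties remain. First, (1.1) concerns one iterate, chosen without looking at the responses. A user who estimates the unknown $\sigma^2$ to decide when to stop is therefore not covered. Second, the tuning parameters are restricted. Remark 5 of [13] raises the question of replacing the two-sided bound by $\sum\gamma_k^{-2}=\infty$, and §4.3 there notes that data dependent tuning falls outside the covariance analysis.

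On the first difficulty, Lai, Robbins and Wei [6] proved almost sure convergence of least squares for nonrandom designs and finite variance noise, but their conclusions are asymptotic. Nonasymptotic bounds that are uniform in time usually come from self-normalized inequalities [1, 15]. These allow adaptively chosen covariates, which we do not. However, they contain a log-determinant or a condition number, and Chen, Qian, Rakhlin and Zhivotovskiy [3] show that no useful scale invariant version exists in that generality for $n>1$. They also measure the error in the norm of $M_k^{-1}$, and passing to $\operatorname{tr}M_k$ can cost a factor $\sqrt n$. For random designs, the analyses of Mourtada [11] and Mourtada and Rosasco [12] concern a fixed sample size.

On the second difficulty, adaptive tuning makes the weighted design adaptive. The general consistency theorem for such designs, due to Lai and Wei [7], requires more than two noise moments and a growth relation between the extreme eigenvalues of the Gram matrix.

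We address both difficulties with no moment assumption on the covariates and only two moments on the noise.

1. We prove a maximal inequality over all iterates that pass the stop condition, with factor $\pi^{-1}\log n+O(\log\log n)$ and no upper bound on the tuning parameters (Theorem 4.4).
2. We prove a matching lower bound, including the constant $1/\pi$ (Theorem 4.5).
3. We deduce convergence for tuning parameters that are bounded below and satisfy $\sum\gamma_k^{-2}=\infty$, and we recover (1.1) without covariate moments (Theorem 4.6).
4. We determine the order of the optimal factor under response dependent tuning (Theorems 4.7 and 4.8).

The model is stated in §2 and the method in §3. The results are proved in §4, and §5 applies them to a stop rule with an estimated noise level. We conclude in §6. Two appendices contain auxiliary lemmas.

## 2. The Linear Regression Problem & Its Assumptions

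The maximal inequalities need only the following model.

**Assumption 1.** The vectors $X,X_1,X_2,\ldots\in\mathbb R^n$ are independent and identically distributed, and $Y_k=X_k^T\beta^*+\epsilon_k$. With $\mathcal X=\sigma(X_1,X_2,\dots)$ and $\mathcal G_k=\sigma(\mathcal X,\epsilon_1,\dots,\epsilon_k)$, there is a $\sigma^2\in(0,\infty)$ such that
$$\mathbb E[\epsilon_k\mid\mathcal G_{k-1}]=0,\qquad\mathbb E[\epsilon_k^2\mid\mathcal G_{k-1}]\le\sigma^2.$$

*Remark 1.* This contains the model of [13], where the errors are i.i.d. and independent of the covariates. It also permits heteroscedastic errors.

To show that the method terminates, we also need identifiability.

**Assumption 2.** $\mathbb P[v^TX=0]<1$ for every $v\ne0$.

## 3. kSGD & Its Stop Condition

Starting from a fixed $\beta_0$ and $M_0=I$, kSGD computes
$$\beta_k=\beta_{k-1}+\frac{M_{k-1}X_k\,(Y_k-X_k^T\beta_{k-1})}{\gamma_k^2+X_k^TM_{k-1}X_k},\qquad M_k=M_{k-1}-\frac{M_{k-1}X_kX_k^TM_{k-1}}{\gamma_k^2+X_k^TM_{k-1}X_k}.\tag{3.1}$$
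We call $w_k=\gamma_k^{-2}$ the weights. The Sherman–Morrison formula gives the pathwise identities (Lemmas 4.1 and 4.2 in [13])
$$V_k:=M_k^{-1}=I+\sum_{j\le k}w_jX_jX_j^T,\qquad\beta_k-\beta^*=M_k(\beta_0-\beta^*)+Z_k,\tag{3.2}$$
where $Z_k=M_k\sum_{j\le k}w_jX_j\epsilon_j$ is the stochastic error.

Fix a deterministic matrix $W\succeq0$. Write $|z|_W^2=z^TWz$, and $|z|$ for the Euclidean norm. Define
$$t_k=\operatorname{tr}[WM_k],\qquad Z^*_\eta=\sup\{|Z_k|_W:t_k\le\eta\},$$
with $\sup\emptyset=0$. The sequence $t_k$ is nonincreasing. We say that *the stop condition is uniformly valid with factor $c$* if, for all $W\succeq0$ and $\eta>0$,
$$\|Z_\eta^*\|_{L^2}\le c\,\frac{\sigma\sqrt\eta}{\delta}.\tag{3.3}$$

The algorithm of [13] takes $W=I$ and stops at $\tau_\eta=\inf\{k:t_k\le\eta\}$. In that case (3.2) and (3.3) give
$$\Big\|\sup_{k\ge\tau_\eta}|\beta_k-\beta^*|\Big\|_{L^2}\le\eta\,|\beta_0-\beta^*|+c\,\frac{\sigma\sqrt\eta}{\delta}.\tag{3.4}$$
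This covers every random time $T\ge\tau_\eta$, however it is chosen. Taking $W=vv^T$ instead controls a single direction.

We consider three classes of tuning parameters, with $\delta>0$ and $\kappa=\Delta^2/\delta^2$.

- **(T1)** $\gamma_k^2\in[\delta^2,\infty)$ is deterministic.
- **(T2)** $\gamma_k^2\in[\delta^2,\Delta^2]$ is $\mathcal X$-measurable.
- **(T3)** $\gamma_k^2\in[\delta^2,\Delta^2]$ is $\mathcal G_{k-1}$-measurable.

Three questions guide the analysis.

1. What is the smallest factor in (3.3) when the tuning ignores the responses? See §4.1 and §4.2.
2. For which tuning parameters is the stop condition reached? See §4.3.
3. What changes when the tuning uses the responses? See §4.4.

## 4. Analysis

Logarithms are natural unless a base is shown. We write $f(V)=\operatorname{tr}[WV^{-1}]$. On positive definite matrices, $f$ is convex and nonincreasing in the Loewner order.

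### 4.1. Uniform Control of the Estimated Parameter

The main result is Theorem 4.4. Lemma 4.1 bounds the oscillation of the error on one time interval, and Lemma 4.2 lets us sum these bounds over infinitely many intervals. We first treat the noise from observations whose weights lie in one band. The other observations still enter $M_k$.

**Assumption 3.** $J\subseteq\mathbb N$ is infinite and deterministic, and $0<a\le b$. For $j\in J$ the weight $w_j$ is $\mathcal X$-measurable and lies in $[a,b]$. For $j\notin J$ it is deterministic. The sequence $\xi_j$ is a $(\mathcal G_j)$-martingale difference sequence that vanishes off $J$ and satisfies $\mathbb E[\xi_j^2\mid\mathcal G_{j-1}]\le1$.

Through Proposition 4.3 we work under Assumptions 1 and 3, and put $\kappa=b/a$ and
$$x_j=\sqrt{w_j}X_j,\qquad S_k=\sum_{j\le k}x_j\xi_j,\qquad U_k=M_kS_k,\qquad C_k=\sum_{j\in J,\ j\le k}x_jx_j^T.$$
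Then $\mathbb E[S_kS_k^T\mid\mathcal X]\preceq C_k\preceq V_k$.

**Lemma 4.1.** *Let the times $r\le s$ and the number $\Lambda\ge n+\sum_{k\in J,\,r<k\le s}x_k^TM_kx_k$ be $\mathcal X$-measurable. Then*
$$\mathbb E\Big[\max_{r\le k\le s}|U_k-U_s|_W^2\,\Big|\,\mathcal X\Big]\le(t_r-t_s)\Big(\frac1\pi\log\Lambda+6\Big)^2.$$

*Proof.* All expectations and $L^2$ norms in this proof are conditional on $\mathcal X$. Let $h_i=t_{i-1}-t_i$.

We first show that, for any real $c_{r+1},\dots,c_s$,
$$\mathbb E\Big|\sum_{i=r+1}^sc_i(U_{i-1}-U_i)\Big|_W^2\le\sum_{i=r+1}^sc_i^2h_i.\tag{4.1}$$
This is a version of the classical orthogonality of recursive residuals, on which [6] also rests. The sum on the left equals $\sum_{k=r}^s\alpha_kU_k$, where $\alpha_k=c_{k+1}-c_k$ and $c_r=c_{s+1}=0$. Since the $\xi_j$ are orthogonal, its mean square is at most
$$\sum_{j\le s}\Big|\sum_{k\ge j}\alpha_kM_kx_j\Big|_W^2=\sum_{k,l}\alpha_k\alpha_l\operatorname{tr}[WM_k(V_{k\wedge l}-I)M_l]\le\sum_{k,l}\alpha_k\alpha_l\,t_{k\vee l}.$$
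The last step uses $M_kV_{k\wedge l}M_l=M_{k\vee l}$ and $\operatorname{tr}[W(\sum\alpha_kM_k)^2]\ge0$. Now $t_{k\vee l}=t_s+\sum_{k\vee l<i\le s}h_i$, while $\sum_k\alpha_k=0$ and $\sum_{k<i}\alpha_k=c_i$. This proves (4.1).

Next put $p_i=M_{i-1}x_i/(1+x_i^TM_{i-1}x_i)^{1/2}$. Then $M_{i-1}-M_i=p_ip_i^T$ and $|M_ix_i|_W^2\le|p_i|_W^2=h_i$. Moreover,
$$U_i-U_{i-1}=M_ix_i\xi_i-p_ip_i^TS_{i-1}.\tag{4.2}$$
The last term has $L^2$ norm at most $\sqrt{h_iq_i}$, where $q_i=p_i^TC_{i-1}p_i$. Summation by parts gives
$$\sum_{i=r+1}^sq_i=\operatorname{tr}[M_rC_r]-\operatorname{tr}[M_sC_s]+\sum_{k\in J,\ r<k\le s}x_k^TM_kx_k\le\Lambda.$$

Group the times $k\in[r,s]$ by the integer part of $\sum_{r<i\le k}q_i$. This gives at most $\Lambda+1$ intervals, and each interval $[r',s']$ has $\sum_{r'<i\le s'}q_i<1$. On such an interval,
$$\Big\|\max_{r'\le k\le s'}|U_k-U_{s'}|_W\Big\|_{L^2}\le3\sqrt{t_{r'}-t_{s'}}+\sum_{r'<i\le s'}\sqrt{h_iq_i}\le4\sqrt{t_{r'}-t_{s'}}.$$
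Here the martingale part of (4.2) is bounded by Doob's inequality, and the other part by the Cauchy–Schwarz inequality. Summing squares, the largest oscillation within a group has $L^2$ norm at most $4\sqrt{t_r-t_s}$.

There are at most $\Lambda$ increments between the right endpoints of consecutive groups. By (4.1), Lemma B.1 applies to these increments taken in reverse order. So the maximum of $|U_{s'}-U_s|_W$ over right endpoints has $L^2$ norm at most $(\pi^{-1}\log\Lambda+2)\sqrt{t_r-t_s}$. Adding the two bounds completes the proof. ∎

We now choose the intervals. Enumerate $J$ as $j(1)<j(2)<\cdots$ and put $j(0)=0$. Let
$$R=\lceil2\kappa\rceil,\qquad m_{-1}=0,\qquad m_i=R^i\ \ (i\ge0),\qquad k_i=j(m_i),$$
$$A_k=\sum_{j\in J,\ j\le k}X_jX_j^T,\qquad B_k=I+\sum_{j\notin J,\ j\le k}w_jX_jX_j^T.$$
For $i\ge0$ define
$$D_i=\eta\wedge f(B_{k_{i-1}}+aA_{k_{i-1}})-\eta\wedge f(B_{k_{i+1}}+2bA_{k_{i+1}}),$$
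$$\ell_i=\sum_{m=m_i+1}^{m_{i+1}}X_{j(m)}^T\big(b^{-1}I+A_{j(m)}-A_{k_{i-1}}\big)^{-1}X_{j(m)}.$$
Both are nonnegative and $\mathcal X$-measurable, and neither depends on the actual weights on $J$. The next lemma combines exchangeability with matrix convexity, as [12] does at a fixed sample size.

**Lemma 4.2.** *(i) The following hold pathwise, for any weights in $[a,b]$ on $J$. If $k_i\le k\le k_{i+1}$ and $t_k\le\eta$, then*
$$t_k-t_{k_{i+1}}\le D_i\qquad\text{and}\qquad\operatorname{tr}[WM_kC_kM_k]\le2D_i.$$
*Also $\sum_{k\in J,\,k_i<k\le k_{i+1}}x_k^TM_kx_k\le\kappa\ell_i$.*

*(ii) $\sum_i\mathbb E D_i\le7\eta$ and $\sum_i\mathbb E[\ell_iD_i]\le7\eta\,n\log(4\kappa)$.*

*Proof.* (i) For $k_i\le k\le k_{i+1}$ we have
$$B_{k_{i-1}}+aA_{k_{i-1}}\preceq V_k\preceq V_k+C_k\preceq B_{k_{i+1}}+2bA_{k_{i+1}}.$$
Hence, when $t_k\le\eta$, both $t_k-t_{k_{i+1}}$ and $f(V_k)-f(V_k+C_k)$ are at most $D_i$.

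The eigenvalues $y$ of $M_k^{1/2}C_kM_k^{1/2}$ lie in $[0,1]$, where $y\le2(1-(1+y)^{-1})$. Thus $M_kC_kM_k\preceq2(V_k^{-1}-(V_k+C_k)^{-1})$, which gives the second inequality. The third follows from $w_k\le b$ and $V_k\succeq a(b^{-1}I+A_k-A_{k_{i-1}})$.

(ii) Write
$$D_i=\int_0^\eta\mathbf 1\big[f(B_{k_{i+1}}+2bA_{k_{i+1}})\le y<f(B_{k_{i-1}}+aA_{k_{i-1}})\big]\,dy.$$
Condition on the covariates off $J$. Then $(B_k)$ is deterministic and the covariates on $J$ are still i.i.d. For each $y$, Lemma A.1 bounds the expected sum over $i$ of these indicators by $7$. This proves the first claim.

For the second, note that $D_i$ is a symmetric function of the vectors $X_{j(l)}$ with $m_{i-1}<l\le m_{i+1}$. Fix $m\in(m_i,m_{i+1}]$. The quantities
$$X_{j(l)}^T(b^{-1}I+A_{j(m)}-A_{k_{i-1}})^{-1}X_{j(l)},\qquad m_{i-1}<l\le m,$$
sum to at most $n$. By exchangeability, their products with $D_i$ have equal expectations. Therefore
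$$\mathbb E[\ell_iD_i]\le\sum_{m=m_i+1}^{m_{i+1}}\frac{n\,\mathbb ED_i}{m-m_{i-1}}\le n\log(R+1)\,\mathbb ED_i.$$
Finally, $R+1\le4\kappa$. ∎

**Proposition 4.3.** *Under Assumptions 1 and 3,*
$$\Big\|\sup_{k:\,t_k\le\eta}|U_k|_W\Big\|_{L^2}\le\Big(\frac1\pi\log(n\kappa^2)+11\Big)\sqrt\eta.$$

*Proof.* Let $\sum'$ denote the sum over those $i$ with $k_{i+1}\ge\tau_\eta$, an $\mathcal X$-measurable set. For such $i$ put
$$r_i=k_i\vee\tau_\eta,\qquad O_i=\max_{r_i\le k\le k_{i+1}}|U_k-U_{k_{i+1}}|_W.$$
Since $U_k=0$ for $k<k_0$,
$$\sup_{k:\,t_k\le\eta}|U_k|_W\le\Big(\sum\nolimits'|U_{k_{i+1}}|_W^2\Big)^{1/2}+\Big(\sum\nolimits'O_i^2\Big)^{1/2}.$$
We have $\mathbb E[|U_k|_W^2\mid\mathcal X]\le\operatorname{tr}[WM_kC_kM_k]$. So by Lemma 4.2 the first term has $L^2$ norm at most $\sqrt{14\eta}$.

For the second term put $\Lambda_i=n+\kappa\ell_i$, $\bar\Lambda=3n\kappa^2$ and $g_i=t_{r_i}-t_{k_{i+1}}$. Then $\sum'g_i\le\eta$ and $g_i\le D_i$. Since $n(1+\kappa\log(4\kappa))\le\bar\Lambda$, Lemma 4.2 gives $\mathbb E\sum'g_i\Lambda_i\le7\eta\bar\Lambda$.

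Apply Lemma 4.1, the inequality $\log\Lambda_i\le\log\bar\Lambda+(\Lambda_i/\bar\Lambda)^{1/2}$, and Minkowski's inequality. They give
$$\Big(\mathbb E\sum\nolimits'O_i^2\Big)^{1/2}\le\Big(\frac1\pi\log\bar\Lambda+6\Big)\sqrt\eta+\frac1\pi\sqrt{7\eta}.$$
The result follows because $6+\sqrt{14}+(\sqrt7+\log3)/\pi<11$. ∎

An observation with a small weight contributes little noise relative to the information it adds. This allows us to sum over bands.

**Theorem 4.4.** *Suppose Assumption 1 holds. Under (T1), the stop condition is uniformly valid with factor*
$$c=\frac1\pi\log n+\frac4\pi\log(12+\log n)+13.$$
*Under (T2), it is uniformly valid with factor $c=\pi^{-1}\log(n\kappa^2)+11$.*

*Proof.* For (T2), apply Proposition 4.3 with $J=\mathbb N$ and $\xi_j=(\delta/\sigma)\sqrt{w_j}\,\epsilon_j$.

For (T1), let $\rho=12+\log n$. For $l\ge0$ put
$$J_l=\{j:\rho^{-2l-2}<\delta^2w_j\le\rho^{-2l}\},\qquad\xi_j^{(l)}=\frac{\delta\rho^l}{\sigma}\sqrt{w_j}\,\epsilon_j\,\mathbf 1[j\in J_l].$$
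The corresponding processes satisfy $Z_k=(\sigma/\delta)\sum_l\rho^{-l}U_k^{(l)}$.

If $J_l$ is infinite, Proposition 4.3 applies with $\kappa=\rho^2$. If $J_l$ is finite, fix a horizon and replace all later weights by $\delta^{-2}\rho^{-2l}$. The proposition then bounds the supremum up to that horizon, and monotone convergence removes the horizon. In either case $U^{(l)}$ has factor
$$c'=\frac1\pi\log n+\frac4\pi\log\rho+11.$$
Summing over $l$ gives the factor $c'+c'/(\rho-1)\le c'+2$. ∎

### 4.2. Sharpness of the Dependence on Dimension

The logarithm in Theorem 4.4 comes from the Rademacher–Menshov inequality, whose extremal examples depend on a carefully chosen order. One might hope that i.i.d. sampling rules such orders out. We show that it does not: badly scaled i.i.d. observations can fix the coordinates of the estimate one at a time, in a prescribed order.

**Theorem 4.5.** *For all sufficiently large $n$ there is a model satisfying Assumptions 1 and 2, with bounded covariates and bounded i.i.d. errors of variance $1$ independent of them, that has the following property. For $\gamma_k=1$ and $\beta_0=\beta^*=0$, there are $\eta>0$ and an almost surely finite stopping time $T$ of the observed data such that $\operatorname{tr}M_T\le\eta$ and*
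$$\|\beta_T-\beta^*\|_{L^2}\ge\Big(\frac1\pi\log n-4\log\log n\Big)\sqrt\eta.$$
*Hence the optimal factor is $\pi^{-1}\log n+O(\log\log n)$ under (T1), and also under (T2) for each fixed $\kappa$.*

*Proof.* **The model.** Take $W=I$ and put
$$d=\lfloor n/(\log n)^{10}\rfloor,\quad m=n-d,\quad\omega=(\log n)^{-4},\quad N=(1+\omega/3)\,n/d,\quad p=n^{-2}.$$
For $1\le r\le d$, let $\Pi_r$ be the orthogonal projection onto $\operatorname{span}(e_{m+r},\dots,e_n)$. Let $v=d^{-1/2}(e_{m+1}+\dots+e_n)$. By Lemma B.3, the range of $\Pi_1$ has an orthonormal basis $u_1,\dots,u_d$ with
$$\Big(\sum_i(u_i^T\Pi_iv)^2\Big)^{1/2}\ge\frac1\pi\log d.\tag{4.3}$$

Take parameters $\theta\in(0,1)$ and $\lambda>0$, and let $P=vv^T+\theta(I-vv^T)$. Each observation independently receives a type.

- Type $i\in\{1,\dots,d\}$ has probability $1/(2d)$. Its covariate is $X^{(i)}=\lambda P^{-1}u_i$.
- Type $0$ has probability $1/2$. Its covariate is $\lambda^2P^{-1}(g_1,\theta g_2,\dots,\theta^{n-1}g_n)^T$, with fresh independent $g_l$ uniform on $[-1,1]$.

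The errors equal $\pm p^{-1/2}$ with probability $p/2$ each, and $0$ otherwise. The stated assumptions hold, and the type can almost surely be read from the covariate. We use the same types, variables $g_l$ and errors for all $\theta$ and $\lambda$.

Let $\nu_r$ be the time of the $(m+r-1)$th observation of type $0$. Let $N_{i,r}$ be the number of observations of type $i$ up to time $\nu_r$. Define
$$\mathcal A=\{\nu_d\le3n,\ \text{ and }\ (1-\omega)N\le N_{i,r}\le N\text{ for all }1\le i,r\le d\}.$$

We claim that $\mathbb P[\mathcal A]=1-O(\omega)$. Put $k_\pm=\lfloor2n(1\pm\omega/8)\rfloor$. Since $d=o(\omega n)$, Chebyshev's inequality gives $k_-\le\nu_1\le\nu_d\le k_+$ outside probability $O(\omega^{-2}n^{-1})$. By the Chernoff bound, the counts of types $1,\dots,d$ at times $k_\pm$ are within a factor $1\pm\omega/8$ of $k_\pm/(2d)$, outside probability $4d\exp(-c_0\log^2n)$ for an absolute $c_0>0$. For large $n$ these two events imply $\mathcal A$.

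**The stopping time.** Set $\eta=1/(\lambda^2(1-\omega)^2N)$. If exactly one of $Y_1,\dots,Y_{\nu_1}$ is nonzero and its type is $i\ge1$, let $T_0=\nu_i$. Otherwise let $T_0=\nu_1$. Put $T=T_0\vee\tau_\eta$. This is a stopping time, and it is finite because $M_k\to0$ by the law of large numbers.

Condition on the covariates, and suppose that $\mathcal A$ holds and $\operatorname{tr}M_{\nu_1}<\eta$. Let $j\le\nu_1$ have type $i\ge1$. With probability $p(1-p)^{3n-1}$, the error $\epsilon_j$ is the only nonzero one among the first $3n$. In that case $T=\nu_i$ and $\beta_T=\pm p^{-1/2}M_{\nu_i}X^{(i)}$. These events are disjoint for different $j$, so
$$\mathbb E|\beta_T|^2\ge(1-p)^{3n}(1-\omega)N\;\mathbb E\Big[\mathbf 1_{\mathcal A}\,\mathbf 1[\operatorname{tr}M_{\nu_1}<\eta]\sum_i|M_{\nu_i}X^{(i)}|^2\Big].\tag{4.4}$$

**The limit.** Let $Q_r=\sum_iN_{i,r}u_iu_i^T$. Let $F_r$ be the sum of the outer products of the first $m+r-1$ vectors $(g_1,\theta g_2,\dots,\theta^{n-1}g_n)^T$. By (3.2),
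$$\lambda^2M_{\nu_r}=P\,(\lambda^{-2}P^2+\lambda^2F_r+Q_r)^{-1}P.\tag{4.5}$$

The leading square minors of the array of variables $g_l$ are almost surely nonzero. Solving for the first $m+r-1$ coordinates shows that $\ker F_r$ is the graph, over the range of $\Pi_r$, of a linear map of norm $O(\theta)$ as $\theta\to0$. In particular, on $\mathcal A$ the form $Q_r$ is positive definite on $\ker F_r$.

As $\lambda\to\infty$, block inversion shows that the inverse in (4.5) tends to the inverse of the compression of $Q_r$ to $\ker F_r$, extended by zero. As $\theta\to0$, this tends to the pseudoinverse $K_r=(\Pi_rQ_r\Pi_r)^+$, while $P\to vv^T$. So on $\mathcal A$, in this iterated limit,
$$\lambda|M_{\nu_i}X^{(i)}|\to|u_i^TK_iv|,\qquad\lambda^2\operatorname{tr}M_{\nu_1}\to v^TK_1v\le\frac1{(1-\omega)N}<\lambda^2\eta.$$
Applying Fatou's lemma twice to (4.4) gives
$$\liminf_{\theta\to0}\,\liminf_{\lambda\to\infty}\frac{\mathbb E|\beta_T|^2}{\eta}\ge(1-p)^{3n}(1-\omega)^3\,\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_i(Nu_i^TK_iv)^2\Big].\tag{4.6}$$

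**The unequal counts.** On $\mathcal A$, the matrices $\Xi_r=\Pi_1-Q_r/N$ commute with one another, are nonincreasing in $r$, and satisfy $0\preceq\Xi_r\preceq\omega I$. The Neumann series gives
$$NK_rv=\sum_{j\ge0}y_r^{(j)},\qquad y_r^{(j)}=(\Pi_r\Xi_r)^j\Pi_rv.$$

Start from the constant family $v$ and apply Lemma B.2 alternately to $(\Pi_r)$ and $(\Xi_r)$, $2j+1$ times in all. This produces a matrix $\Gamma_j$ such that
$$y_r^{(j)}y_r^{(j)T}\preceq\Gamma_j\ \text{ for all }r,\qquad(\operatorname{tr}\Gamma_j)^{1/2}\le G_d(\omega G_d^2)^j,$$
where $G_d\le\pi^{-1}\log d+2$. Hence $\sum_i(u_i^Ty_i^{(j)})^2\le\operatorname{tr}\Gamma_j$.

For large $n$ we have $\sum_{j\ge1}G_d(\omega G_d^2)^j\le1$. By (4.3) and the triangle inequality,
$$\Big(\sum_i(Nu_i^TK_iv)^2\Big)^{1/2}\ge\frac1\pi\log d-1\qquad\text{on }\mathcal A.$$
So the square root of the right side of (4.6) is at least $\pi^{-1}\log n-(10/\pi)\log\log n-O(1)$. Since $10/\pi<4$, a small $\theta$ and then a large $\lambda$ give the required model. ∎

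*Remark 2.* The kurtosis of these errors grows with $n$. The theorem shows sharpness over the finite variance model of [13]. It makes no claim about a fixed noise law such as the Gaussian.

### 4.3. Conditions on Tuning Parameters

Theorem 4.4 holds whether or not the stop condition is ever met. We now determine when it is met.

**Theorem 4.6.** *Suppose Assumptions 1 and 2 hold, together with (T1). If $\sum\gamma_k^{-2}=\infty$, then $M_k\to0$ and $\beta_k\to\beta^*$ almost surely. If $\sum\gamma_k^{-2}<\infty$ and $\mathbb E|X|^2<\infty$, then $M_k$ almost surely has a positive definite limit.*

*Proof.* The kernels of the matrices $\mathbb E[XX^T\mathbf 1[|X|\le r]]$ decrease in $r$, and by Assumption 2 their intersection is trivial. So one of these matrices, say $Q$, is positive definite.

Let $s_k=\sum_{j\le k}w_j$ and suppose $s_k\to\infty$. The average $s_k^{-1}\sum_{j\le k}w_jX_jX_j^T\mathbf 1[|X_j|\le r]$ has mean $Q$, and its entries have variance at most $r^4/(\delta^2s_k)$. Thus $\lambda_{\min}(V_k)\to\infty$ in probability, and almost surely by monotonicity.

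Now take $W=I$. As $\eta\downarrow0$, the variable $Z_\eta^*$ decreases, and by Theorem 4.4 its limit is almost surely zero. Hence $Z_k\to0$, and (3.2) gives $\beta_k\to\beta^*$.

For the converse, $\mathbb E\sup_k\operatorname{tr}V_k=n+\mathbb E|X|^2\sum w_k<\infty$. ∎

*Remark 3.* For tuning parameters bounded below, this answers the question in Remark 5 of [13]. The converse is essentially Theorem 4.7 there, with two moments in place of four. Once $M_k\to0$ is known, the convergence of $\beta_k$ can also be deduced from [6].

In the model of [13], (1.1) follows from $M_k\to0$ and inequality (4.5) of that paper, whose derivation uses no covariate moments. So (1.1) holds without such moments. Its upper half needs only (T1) and $\sum\gamma_k^{-2}=\infty$ in place of the two-sided bound.

### 4.4. Adaptive Choice of Tuning Parameters

Under (T3) the matrix $M_k$ depends on the errors, so conditioning on $\mathcal X$ no longer makes $Z_k$ linear in them. We compare $M_k$ with the matrix for constant tuning.

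**Theorem 4.7.** *Under Assumption 1 and (T3), the stop condition is uniformly valid with factor*
$$c=\frac1\pi\log n+11+8(\kappa-1)\sqrt{\frac{n\log(11\kappa)}{\kappa}}.$$
*If Assumption 2 also holds, then $M_k\to0$ and $\beta_k\to\beta^*$ almost surely.*

*Proof.* Take $J=\mathbb N$, $a=\Delta^{-2}$ and $b=\delta^{-2}$, and define $A_k,C_k,k_i,D_i,\ell_i$ as in §4.1. Put
$$\bar V_k=I+bA_k,\qquad\bar M_k=\bar V_k^{-1},\qquad H_k=\bar V_k-V_k,\qquad\bar S_k=\sum_{j\le k}w_jX_j\epsilon_j.$$
The resolvent identity gives
$$Z_k=\bar M_k\bar S_k+M_kH_k\bar M_k\bar S_k.\tag{4.7}$$

For the first term, note that $t_k\le\eta$ implies $f(\bar V_k)\le\eta$. Apply Proposition 4.3 with constant weight $b$ and $\xi_j=w_j\epsilon_j/(b\sigma)$. This term contributes at most $(\pi^{-1}\log n+11)\sigma\sqrt{b\eta}$.

For the second term, we have $0\preceq H_k\preceq(\kappa-1)C_k$ and $H_k\preceq(1-\kappa^{-1})\bar V_k$. If $k_i\le k\le k_{i+1}$ and $t_k\le\eta$, the pathwise Lemma 4.2(i) gives
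$$|M_kH_k\bar M_k\bar S_k|_W^2\le\operatorname{tr}[WM_kH_kM_k]\;|H_k^{1/2}\bar M_k\bar S_k|^2\le\frac{2(\kappa-1)^2}{\kappa}D_i\;\bar S_k^T\bar M_k\bar S_k.$$

On this interval write $\bar M_k=\sum_{l=k}^{k_{i+1}}P_l$. Here $P_l=\bar M_l-\bar M_{l+1}\succeq0$ for $l<k_{i+1}$, and $P_{k_{i+1}}=\bar M_{k_{i+1}}$. Given $\mathcal X$, the process $\bar S_k$ is a martingale with covariance at most $b\sigma^2\bar V_k$. Apply Doob's inequality to $\max_{k\le l}\bar S_k^TP_l\bar S_k$ for each $l$, and then sum by parts:
$$\mathbb E\Big[\max_{k_i\le k\le k_{i+1}}\bar S_k^T\bar M_k\bar S_k\,\Big|\,\mathcal X\Big]\le4b\sigma^2\sum_{l=k_i}^{k_{i+1}}\operatorname{tr}[P_l\bar V_l]=4b\sigma^2\Big(n+\sum_{l=k_i+1}^{k_{i+1}}bX_l^T\bar M_lX_l\Big).$$
The last sum is at most $\ell_i$.

Since $D_i$ is $\mathcal X$-measurable, we may sum over $i$ using Lemma 4.2(ii). The mean squared supremum of the second term in (4.7), over $\{k:t_k\le\eta\}$, is then at most
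$$56\,\frac{(\kappa-1)^2}{\kappa}\,n\,(1+\log(4\kappa))\,b\sigma^2\eta.$$
This gives the stated factor.

Finally, $M_k\preceq(I+aA_k)^{-1}\to0$ by Theorem 4.6. The convergence of $\beta_k$ follows as in that proof. ∎

The term in $\sqrt n$ is necessary, even at the single time $\tau_\eta$. The mechanism is that of the lower bounds for adaptive covariates by Lattimore [8] and Lin, Ying, Ghosh, Khamaru and Zhang [9]: errors in many coordinates are steered into one. Here the covariates remain i.i.d. and only the weights adapt.

**Theorem 4.8.** *Let $n\ge2$, $\kappa>1$ and $\delta=\sigma=1$. There are a model satisfying Assumptions 1 and 2, with bounded covariates and independent standard normal errors, a tuning rule in (T3), and $\eta>0$ such that, for $W=I$ and $\beta_0=\beta^*=0$,*
$$\|\beta_{\tau_\eta}-\beta^*\|_{L^2}\ge\frac18\,\frac{\kappa-1}{\kappa+1}\sqrt{n-1}\,\sqrt\eta.$$

*Proof.* Put $d=n-1$, $\theta=(\kappa-1)/(\kappa+1)$ and $\bar w=(1+\kappa^{-1})/2$. Let $X_k=(\lambda s_k,e_{I_k})\in\mathbb R\times\mathbb R^d$. Here $s_k$ is a uniform sign, and $I_k$ is an independent uniform index in $\{1,\dots,d\}$.

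For $k\le N$ use $w_k=\bar w$. Let $\varsigma_j\in\{\pm1\}$ be the sign of $\sum_{k\le N}Y_k\mathbf 1[I_k=j]$, with ties resolved as $+1$. For $k>N$ use
$$w_k=\bar w(1+\theta s_k\varsigma_{I_k})\in\{\kappa^{-1},1\}.$$

Fix $x\ge1$ and let $N\to\infty$. By the law of large numbers, $V_{\lfloor xN\rfloor}/(N\bar w)-H(x)\to0$ in probability, where
$$H(x)=\begin{pmatrix}x\lambda^2&(x-1)\lambda\theta\varsigma^T/d\\(x-1)\lambda\theta\varsigma/d&xI/d\end{pmatrix}.$$
Since $\theta<1$, the derivative $H'$ is positive definite. So $\operatorname{tr}H(x)^{-1}$ is strictly decreasing in $x$. It does not depend on $\varsigma$.

With $q=1-\theta^2/4$, the first row of $H(2)^{-1}$ is $(2q\lambda^2)^{-1}(1,-\lambda\theta\varsigma^T/2)$. The other diagonal entries do not depend on $\lambda$. Fix $\lambda$ so small that $\operatorname{tr}H(2)^{-1}\le1/(q\lambda^2)$, and set $\eta=\operatorname{tr}H(2)^{-1}/(N\bar w)$.

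Monotonicity of $V_k$ now gives $\tau_\eta/N\to2$ and $N\bar wM_{\tau_\eta}-H(2)^{-1}\to0$ in probability. With $\bar S_k=\sum_{j\le k}w_jX_j\epsilon_j$, Doob's inequality gives $(\bar S_{\tau_\eta}-\bar S_{2N})/\sqrt N\to0$ in probability. Taking the first coordinate of $\beta_{\tau_\eta}=M_{\tau_\eta}\bar S_{\tau_\eta}$, we obtain
$$\frac{|\beta_{\tau_\eta}|}{\sqrt\eta}\ge\sqrt{\frac{\bar w}{4q}}\,|\Upsilon_N|-o_{\mathbb P}(1),\qquad\Upsilon_N=\frac{(\lambda^{-1},-\theta\varsigma^T/2)\,\bar S_{2N}}{\bar w\sqrt N}.$$

The variables $\Upsilon_N$ are bounded in $L^2$, and hence uniformly integrable. Moreover,
$$\mathbb E\Upsilon_N=-\frac{\theta d}{2\sqrt N}\,\mathbb E\Big|\sum_{k\le N}\epsilon_k\mathbf 1[I_k=1]\Big|\longrightarrow-\theta\sqrt{\frac d{2\pi}}.$$
Since $\bar w/(4q)\ge1/8$, it follows that
$$\liminf_N\frac{\mathbb E|\beta_{\tau_\eta}|}{\sqrt\eta}\ge\theta\sqrt{\frac{d}{16\pi}}>\frac{\theta\sqrt d}8.$$
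Take $N$ large. ∎

Constant tuning belongs to (T3). So Theorems 4.5, 4.7 and 4.8 together show that, for large $n$ and uniformly over $\kappa$ in any bounded range, the optimal factor under (T3) has order $\log n+(\kappa-1)\sqrt n$.

## 5. Algorithms

Uniform validity allows the tolerance to be set from the data. Let $\hat\sigma_k^2$ be any estimate of the noise level computed from the first $k$ observations.

**Algorithm 1 (kSGD with an estimated noise level).** The inputs are $\beta_0$, a target error $\varrho>0$, and a tuning rule in (T1), (T2) or (T3).

1. Read $(X_k,Y_k)$ and apply (3.1).
2. Update $\hat\sigma_k^2$.
3. If $\hat\sigma_k^2\operatorname{tr}M_k\le\delta^2\varrho^2$, set $T=k$ and return $\beta_T$. Otherwise repeat.

**Corollary 5.1.** *Suppose Assumption 1 holds, and let $c$ be the factor from Theorem 4.4 or 4.7 for the chosen tuning rule. Then*
$$\big\|(\beta_T-\beta^*)\,\mathbf 1[T<\infty,\ \hat\sigma_T^2\ge\sigma^2/2]\big\|_{L^2}\le\sqrt2\,c\varrho+\frac{2\delta^2\varrho^2}{\sigma^2}|\beta_0-\beta^*|.$$

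*Proof.* On this event, $\operatorname{tr}M_T\le\eta:=2\delta^2\varrho^2/\sigma^2$. Apply (3.4). ∎

No independence between $\hat\sigma_k^2$ and $\beta_k$ is needed. The probability that the noise level is underestimated depends on the estimator, and we do not bound it here. The adaptive tuning rule of [13] uses the current residual; it belongs to (T3) once it is delayed by one step.

## 6. Conclusion

The estimated covariance of kSGD controls the entire remaining path of the iterates, for every covariate law and all noise of finite variance. For deterministic tuning parameters bounded below, the optimal factor is $\pi^{-1}\log n+O(\log\log n)$. For tuning that uses the covariates and past responses, with $\kappa$ bounded, it has order $\log n+(\kappa-1)\sqrt n$. The rule in Theorem 4.8 looks at the current covariate. We do not know whether the term in $\sqrt n$ is needed when $\gamma_k$ depends only on observations before time $k$.

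## Appendix A. A Renewal Bound

The following lemma bounds the expected number of scales at which a given level of $f$ can be crossed.

**Lemma A.1.** *Let $O_1,O_2,\dots$ be i.i.d. positive semidefinite matrices, and put $A_m=O_1+\dots+O_m$. Let $0\prec B_0\preceq B_1\preceq\cdots$ be deterministic. Let $0<a\le b$, $R=\lceil2b/a\rceil$, $m_{-1}=0$ and $m_i=R^i$ for $i\ge0$. Then for every $y>0$,*
$$\sum_{i\ge0}\mathbb P\big[f(B_{m_{i+1}}+2bA_{m_{i+1}})\le y<f(B_{m_{i-1}}+aA_{m_{i-1}})\big]\le7.$$

*Proof.* Define
$$T=\inf\{m\ge0:f(B_m+2bA_m)\le y\},\qquad T'=\inf\{m\ge0:f(B_m+aA_m)\le y\}.$$
The $i$th event is $\{T\le R^{i+1},\ T'>R^{i-1}\}$. All these events are null if $f(B_0)\le y$ or if $T=\infty$ almost surely, so we exclude those cases.

Suppose $p=\mathbb P[T\le m]>0$, and split the $O_j$ into consecutive groups of size $m$. Independently, each group sum $\Sigma$ satisfies $f(B_m+2b\Sigma)\le y$ with probability $p$. By monotonicity, $\mathbb P[T>lm]\le(1-p)^l$. Hence $\mu:=\mathbb ET\le m/p<\infty$. In particular,
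$$\mathbb P[T\le m]\le m/\mu\qquad\text{for all }m.$$

Next let $T_1=T$. Define $T_2,\dots,T_R$ by applying the definition of $T$ successively to the unused matrices $O_j$, restarting the sequence $(B_m)$ from $B_0$ each time. These times are i.i.d.

Put $m=T_1+\dots+T_R$, and let $\Sigma_r$ be the sum of the $O_j$ in the $r$th stretch. Then $f(B_m+2b\Sigma_r)\le f(B_{T_r}+2b\Sigma_r)\le y$ for each $r$. Since $a\ge2b/R$, convexity gives
$$f(B_m+aA_m)\le f\Big(\frac1R\sum_{r=1}^R(B_m+2b\Sigma_r)\Big)\le y.$$
Thus $T'\le m$ and $\mathbb ET'\le R\mu$.

Let $z_i=R^{i+1}/\mu$. By the two bounds above and Markov's inequality, the $i$th event has probability at most $\min\{1,z_i,R^3/z_i\}$. Since $R\ge2$, the terms with $z_i\le1$ sum to at most $2$, and so do those with $z_i>R^3$. At most three terms remain. ∎

## Appendix B. Some Properties of the Summation Matrix

Lemma B.1 is the Rademacher–Menshov inequality [14], and Lemma B.3 expresses its sharpness. Neither is new. The square root factorization of the summation matrix and the constant $1/\pi$ are known from work on Schur multipliers and continual counting [2, 4, 10]; see also [5] for the link between triangular truncation and orthogonal series. We include proofs in the form we need.

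Let $\phi_j=4^{-j}\binom{2j}{j}$ be the Taylor coefficients of $(1-z)^{-1/2}$. Then $\sum_{j=0}^m\phi_j\phi_{m-j}=1$ for all $m$, and $\phi_j^2\le1/(\pi j)$ for $j\ge1$. Hence
$$G_N:=\sum_{j=0}^{N-1}\phi_j^2\le\frac1\pi\log N+2.$$

**Lemma B.1.** *Suppose random vectors $\zeta_1,\dots,\zeta_N$ satisfy $\mathbb E|\sum c_i\zeta_i|_W^2\le\sum c_i^2h_i$ for all real $c_i$. Then*
$$\mathbb E\max_{k\le N}\Big|\sum_{i\le k}\zeta_i\Big|_W^2\le G_N^2\sum_ih_i.$$

*Proof.* Put $y_m=\sum_{i\le m}\phi_{m-i}\zeta_i$, so that $\sum_{i\le k}\zeta_i=\sum_{m\le k}\phi_{k-m}y_m$. By the Cauchy–Schwarz inequality, the maximum is at most $G_N\sum_m|y_m|_W^2$. By hypothesis, $\sum_m\mathbb E|y_m|_W^2\le G_N\sum_ih_i$. ∎

**Lemma B.2.** *Let $P_1,\dots,P_d$ be a monotone sequence of commuting symmetric matrices with $0\preceq P_r\preceq cI$. Suppose $y_ry_r^T\preceq\Gamma$ for all $r$. Then there is a matrix $\Gamma'$ with $\operatorname{tr}\Gamma'\le c^2G_d^2\operatorname{tr}\Gamma$ and $(P_ry_r)(P_ry_r)^T\preceq\Gamma'$ for all $r$.*

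*Proof.* Reversing the order if necessary, assume that $P_r$ is nondecreasing, and put $P_0=0$. Let
$$H_m=\sum_{i\le m}\phi_{m-i}(P_i-P_{i-1}),\qquad\Gamma'=G_d\sum_{m\le d}H_m\Gamma H_m.$$
Then $P_r=\sum_{m\le r}\phi_{r-m}H_m$. So for every vector $z$,
$$(z^TP_ry_r)^2\le G_d\sum_m(z^TH_my_r)^2\le z^T\Gamma'z.$$
In a common eigenbasis, the Cauchy–Schwarz inequality gives $H_m^2\preceq c\sum_{i\le m}\phi_{m-i}^2(P_i-P_{i-1})$. Hence $\sum_mH_m^2\preceq c^2G_dI$, which yields the trace bound. ∎

**Lemma B.3.** *In $\mathbb R^d$, let $\Pi_r$ be the projection onto coordinates $r,\dots,d$, and let $v=d^{-1/2}(1,\dots,1)^T$. There is an orthonormal basis $(u_i)$ with $\big(\sum_i(u_i^T\Pi_iv)^2\big)^{1/2}\ge\pi^{-1}\log d$.*

*Proof.* Let $L$ be the lower triangular matrix of ones. Its columns are $\sqrt d\,\Pi_iv$. The matrix $L^{-1}L^{-T}$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. For $\psi_j=(2j-1)\pi/(2d+1)$ with $1\le j\le d$, it has the eigenvector $(\cos((l-\frac12)\psi_j))_l$ with eigenvalue $4\sin^2(\psi_j/2)$.

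The $j$th singular value of $L$ is therefore at least $1/\psi_j\ge d/(\pi j)$. Let $u_i$ be the columns of the orthogonal polar factor of $L$. Then $\sqrt d\sum_iu_i^T\Pi_iv$ is the sum of the singular values, which is at least $(d/\pi)\log d$. The Cauchy–Schwarz inequality completes the proof. ∎
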